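\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}{\bar\partial}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\ReLU}{ReLU}
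\newcommand{\id}{\mathrm{id}}
\newcommand{\step}[1]{\paragraph{\textit{#1}}}

\title{Neural Operators of Polynomial Size Solve the Planar Calder\'on Problem for Measurable Anisotropic Conductivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General approximation theorems charge a neural operator for the modulus of continuity of its target. For a severely ill-posed inverse problem this modulus is logarithmic, and the resulting models are exponentially large even when only one routed expert is counted. We show that this cost is avoidable for the planar Calder\'on problem, with no assumption of smoothness or isotropy. Our main theorem covers all measurable, uniformly elliptic, symmetric matrix conductivities on the disc that equal the identity near the boundary. One ReLU neural operator with $\eps^{-\mathcal O(1)}$ bounded weights maps noisy Dirichlet-to-Neumann data to a conductivity within distance $\eps$ of the true one, in a metric for $H$-convergence modulo changes of variables. The admissible noise is $\exp(-\eps^{-\mathcal O(1)})$, and the reconstruction also runs in polynomial time on a Turing machine. For scalar conductivities with any positive fractional smoothness, the error can be measured in $L^2$. The proof rests on a rigidity theorem: a zero-free solution of the scattering $\db$-equation with exponential bounds on a large disc describes a single point of the conductor, up to a polynomially small error.
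\end{abstract}

\section{Introduction}

Neural operators can approximate any continuous operator on a compact set, but finite regularity of the target does not guarantee a model of reasonable size \cite{LS}. Kratsios, Furuya, Lara, Lassas and de Hoop \cite{KFLLH} address this with mixtures of neural operators (MoNOs), in which each input activates one small expert from a very large ensemble. One of their motivating examples is an inverse boundary value problem with logarithmic stability. For such a modulus, however, even the active expert in their construction has size exponential in a power of $\eps^{-1}$. This leaves open whether severe ill-posedness really forces a large model.

We answer this question for the standard example, the Calder\'on problem of electrical impedance tomography. We work in the plane, at the level of regularity of the uniqueness theorems. Boundary measurements determine a bounded measurable scalar conductivity \cite{AP}, and they determine a bounded measurable matrix conductivity up to a change of variables \cite{ALP}. We prove that, when the conductivity is the identity near the boundary, this determination has polynomial cost, uniformly over the whole class. The conductivity may oscillate on all scales at once.

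\paragraph{Earlier work.}
Neural operators are known to approximate the Calder\'on inverse map \cite{CMV,HKLN}. The closest result is that of de Hoop, Kovachki, Lassas and Nelsen \cite{HKLN}, which allows noisy data and planar scalar conductivities of bounded variation. It relies on universal approximation and gives no polynomial size bound. Quantitative approximation of the Dirichlet-to-Neumann map is studied in \cite{KAFW}.

Among classical algorithms, Nachman's $\db$-method \cite{Na} is a proven regularization strategy for twice differentiable conductivities \cite{KLMS}. Versions for discontinuous conductivities perform well numerically \cite{AMPPS,APRS}, and reconstruction from truncated scattering data at this regularity is raised as a problem in \cite{LPS}. Variational regularization \cite{Ro} and finite-dimensional convex reformulation \cite{Ha} do not come with a running time polynomial in the accuracy. Stability with a rate is known under an a priori modulus of continuity \cite{BFR,CFR,FP}. Without such a bound the appropriate topology is that of homogenization, for which \cite{AC,FKR} give qualitative results.

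\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em]
\item We construct a polynomial-time reconstruction, and a single neural operator of polynomial size, for all measurable anisotropic planar conductivities in the class above (Theorem~\ref{thm:main}).
\item We prove a rigidity theorem for zero-free solutions of the scattering $\db$-equation, with a polynomial rate that needs no regularity of the conductivity (Theorem~\ref{thm:rigid}). It reduces the nonlinear inverse problem to polynomially many linear problems.
\item We deduce polynomial complexity in $L^2$, in the physical coordinates, for scalar conductivities of any positive smoothness (Corollary~\ref{cor:iso}).
\end{enumerate}

\paragraph{Perspective.}
Logarithmic stability means that the data must be known to $\eps^{-\mathcal O(1)}$ digits. A covering argument pays for every possible value of those digits. Our model pays only for arithmetic on them, so it needs neither a router nor a stored ensemble.

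\paragraph{Organization.}
Section~\ref{s:setup} defines the conductivities, the metric and the architecture. Section~\ref{s:main} states the results, and Section~\ref{s:disc} describes the argument and its limits. The proofs and a summary of the algorithm are in the appendices.

\section{Problem Setup and Architectures}\label{s:setup}

We identify $\R^2$ with $\C$. We write $B(z,r)$ for an open disc, $D_r=B(0,r)$ and $\T=\partial D_1$. Fix $K\ge1$ and $r_0\in(0,1)$. Positive constants $c,C$ depend only on these two numbers unless stated otherwise, and may change from line to line.

\subsection{Conductivities and Data}

A \emph{conductivity} is a measurable, symmetric, uniformly elliptic matrix field on $\C$ that equals $I$ outside a compact set. Our approximation class is
\[
\Sigma=\{\sigma:\ K^{-1}I\le\sigma\le KI,\quad \sigma=I\text{ outside }D_{r_0}\}.
\]
The Dirichlet-to-Neumann map $\Lambda_\sigma$ sends $u|_\T$ to the normal component of $\sigma\nabla u$, where $\operatorname{div}(\sigma\nabla u)=0$ in $D_1$. The operator $Y_\sigma=\Lambda_\sigma-\Lambda_I$ is smoothing. We identify it with its kernel in $L^2(\T^2)$, which is the input of our model.

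A function $F=u+iv\in W^{1,2}_{\rm loc}$ is \emph{$\sigma$-analytic} if $\nabla v=J\sigma\nabla u$, where $J$ is rotation by $\pi/2$. Thus $u$ is a voltage and $v$ is its stream function. These functions form a real vector space containing the complex constants. For $\sigma\in\Sigma$ they are $K$-quasiregular, and holomorphic outside $\overline D_{r_0}$.

\subsection{The Error Metric}

For a quasiconformal map $f$, set $f_*\sigma=(Df\,\sigma\,Df^{\top}/\det Df)\circ f^{-1}$. Then $F$ is $\sigma$-analytic exactly when $F\circ f^{-1}$ is $f_*\sigma$-analytic. If $f$ is the identity outside $D_1$, then $\sigma$ and $f_*\sigma$ have the same data. We must therefore fix coordinates.

For $\lambda\in\C$ let $U_\lambda$ be the unique $\sigma$-analytic function on $\C$ of the form $\lambda z+\mathcal O(1/z)$. It is real-linear in $\lambda$, and it is a quasiconformal homeomorphism when $\lambda\ne0$ \cite{AIM}. The identity map is $(U_1)_*\sigma$-analytic, which forces
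\[
(U_1)_*\sigma=\diag(1,s_\sigma),\qquad s_\sigma=(\det\sigma)\circ U_1^{-1}.
\]
We call this the \emph{normal form} of $\sigma$. For $\sigma\in\Sigma$, the function $s_\sigma$ takes values in $[K^{-2},K^2]$, and it equals $1$ outside $D_2$ by Koebe's theorem. The map $W_\sigma=U_i\circ U_1^{-1}=u+iv$ satisfies
\begin{equation}\label{eq:W}
\partial_2v=\partial_1u,\qquad \partial_1v=s_\sigma\gamma,\qquad\text{where }\gamma=-\partial_2u .
\end{equation}

\begin{definition}[Distance between conductivities]
We set $d(\sigma,\sigma')=\sup_{\C}|W_\sigma-W_{\sigma'}|$.
\end{definition}

\begin{remark}[Meaning of the metric]
The changes of variables above leave $W_\sigma$ unchanged. Conversely, $\gamma>0$ almost everywhere by Lemma~\ref{lem:weight}, so $W_\sigma$ determines the normal form through \eqref{eq:W}. Under common ellipticity and support bounds, $d(\sigma_n,\sigma)\to0$ if and only if the normal forms converge in the $H$-sense of \cite{MT}. Indeed, the normal forms and the maps $W_{\sigma_n}$ are both precompact. Along any subsequence where both converge, $\id$ and $\lim W_{\sigma_n}$ are analytic for the $H$-limit, so each limit determines the other.
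\end{remark}

\subsection{Neural Operator Model}

\begin{definition}[Neural operator]\label{def:NO}
Let $\mathcal E_nY$ list the real Fourier coefficients of $Y\in L^2(\T^2)$ of order at most $n$. Let $Q$ run over the pixels of a uniform grid on $[-3,3]^2$. A neural operator is a map
\[
G(Y)=\sum_Q \mathcal N(\mathcal E_nY)_Q\,\mathbf 1_Q,
\]
where $\mathcal N$ is a ReLU multilayer perceptron with an affine output layer. Its size $P(G)$ is the number of entries in the weight matrices and bias vectors of $\mathcal N$, zeros included.
\end{definition}

This is the encoder, network and decoder form of a single expert in \cite{KFLLH}. The size bounds the rank, width and depth. One may replace ReLU by $\tanh$ at constant-factor cost in width and depth if the weights are unrestricted \cite{ZLZ}.

\subsection{Exponentially Growing Solutions}

The following objects are due to Astala and P\"aiv\"arinta \cite{AP}; see \cite{ALP} for matrix conductivities. Appendix~\ref{a:cgo} gives a construction with the estimates we need.

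\begin{lemma}\label{lem:cgo}
Let $\sigma\in\Sigma$. For $k,\lambda\in\C$ there is a unique $\sigma$-analytic function
\[
F_\lambda(z,k)=e^{ikz}\bigl(\lambda+\mathcal O(1/z)\bigr)
\]
on $\C$. It is smooth in $k$, and $F_\lambda=p\lambda+q\bar\lambda$ with $|q(z,k)|<|p(z,k)|$. Define the real-linear map $E(z,k)c=pc+\bar q\bar c$. Then $E(z,0)=\id$, and there is a smooth function $t$ with $|t|\le1$ such that every $g=E(z,\cdot)c$ solves
\begin{equation}\label{eq:dbar}
\db_k g=t(k)\,\bar g .
\end{equation}
\end{lemma}

The \emph{scattering transform} $t$ can be computed from the data. The matrices $E(z,k)$ at interior points $z$ are the unknowns.

\section{Main Results}\label{s:main}

\paragraph{Theorem overview.}
The theorem bounds three resources: the total size of the model, the precision of the data, and the running time. All bounds are uniform over $\Sigma$.

\begin{theorem}[Polynomial complexity without regularity]\label{thm:main}
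There is $A=A(K,r_0)$ such that, for every $\eps\in(0,1/2)$, there is a neural operator $G$ with $P(G)\le\eps^{-A}$ and all weights and biases in $[-1,1]$ that has the following property. Whenever
\[
\sigma\in\Sigma\qquad\text{and}\qquad\|Y-Y_\sigma\|_{L^2(\T^2)}\le\exp(-\eps^{-A}),
\]
the function $\hat s=G(Y)$, extended by $1$ outside $[-3,3]^2$, takes values in $[\frac12K^{-2},2K^2]$ and satisfies
\[
d\bigl(\diag(1,\hat s),\sigma\bigr)\le\eps .
\]
The weights of $G$ can be computed in time $\eps^{-A}$. A deterministic Turing machine that reads binary digits of the Fourier coefficients of $Y$ achieves the same guarantee in time $\eps^{-A}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

Recovery in $L^2$ is not stable on all of $\Sigma$, because fine oscillations barely affect the data. For scalar conductivities any power modulus removes this obstruction.

\begin{corollary}[Scalar conductivities]\label{cor:iso}
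Let $\beta\in(0,1]$ and $M>0$. Consider the scalar $\sigma\in\Sigma$ with $\|\sigma(\cdot+y)-\sigma\|_{L^2}\le M|y|^\beta$ for all $y$. There is a neural operator with the size, weight, noise and time bounds of Theorem~\ref{thm:main}, now with $A=A(K,r_0,\beta,M)$, such that $\|G(Y)-\sigma\|_{L^2(D_1)}\le\eps$ on this class.
\end{corollary}

\begin{proof}
See Appendix~\ref{a:iso}.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Resource}&\textbf{MoNO construction \cite{KFLLH}}&\textbf{Theorem~\ref{thm:main}}\\
\midrule
Active parameters&exponential&$\eps^{-A}$\\
Number of experts&at least doubly exponential&$1$\\
Routing search&one comparison per expert&none\\
Total parameters&at least doubly exponential&$\eps^{-A}$\\
\bottomrule
\end{tabular}
\caption{Growth in a power of $\eps^{-1}$. The middle column results from inserting a modulus $|\log\delta|^{-c}$ into the construction parameters of \cite{KFLLH}. That construction applies to general operators, whereas ours uses the conductivity equation.}
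\end{table}

We now state the analytic result behind the construction. Each point $z$ gives zero-free solutions $E(z,\cdot)c$ of \eqref{eq:dbar}. The theorem is an approximate converse. Logarithms of zero-free functions are taken continuously, and $\Log$ is the principal branch.

\begin{theorem}[Zero-free solutions come from points]\label{thm:rigid}
For every $C_0$ there are $a\in(0,1/2]$ and $C$, depending only on $K,r_0,C_0$, with the following property. Let $\sigma\in\Sigma$, $R\ge4$ and $x\in\C$. Let $g$ be continuous and zero-free on $\overline D_R$, solve \eqref{eq:dbar} in $D_R$, and satisfy
\begin{equation}\label{eq:growth}
\bigl|\log\bigl(g(k)/g(0)\bigr)-ikx\bigr|\le C_0R\qquad(|k|\le R).
\end{equation}
Then there is a point $z$ with $|z-x|\le C$ such that
\[
g(k)=E(z,k)\bigl(g(0)e^{X(k)}\bigr),\qquad |X(k)|\le C|k|R^{-a}\qquad(|k|\le\sqrt R),
\]
with $X$ continuous.
\end{theorem}

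\begin{proof}
See Appendix~\ref{a:rigid}.
\end{proof}

\section{Proof Strategy and Discussion}\label{s:disc}

A linear Riemann--Hilbert problem on $D_R$ produces zero-free solutions of \eqref{eq:dbar} from the data alone. By Theorem~\ref{thm:rigid}, they approximate the values of $U_1$ and $U_i$ at some unknown point. Varying the boundary condition moves that point across the conductor in small steps. We thereby sample the graph of $W_\sigma$ without ever locating the points. The linear problems have condition number $e^{\mathcal O(R)}$, but spectral discretization solves them to exponential accuracy in polynomial time.

\paragraph{Why no regularity is needed.}
The quantitative arguments of \cite{BFR,CFR,FP} use a rate for $\log F_1(z,k)/(ik)\to z$, which comes from an a priori modulus of $\sigma$. We need less. In a given disc, a martingale argument finds a long band of frequencies in which $\sigma$ has little oscillation. In that band, the logarithms of all exponential solutions are nearly conformal for one common complex structure. This suffices to halve the uncertainty about the point $z$, at the cost of a fixed factor in frequency. We can repeat the step about $\log R$ times, choosing a new band each time.

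\paragraph{Sources of the ideas.}
When $t=0$, Theorem~\ref{thm:rigid} is the Schwarz-lemma form of the argument behind the Gleason--Kahane--\.Zelazko theorem \cite{Gl,KZ}. Playing two zeros against winding number one is the key step of \cite{AP}. Dividing a solution by $E$ gives Bers' pseudoanalytic functions of the second kind \cite{Be}, and the transport matrix of \cite{AMPPS}. Iterating a compactness argument follows Avellaneda and Lin \cite{AL}. Lemma~\ref{lem:weight} is a form of a theorem of Alessandrini and Nesi \cite{AN}. Medians are used to repair the failure regions of ReLU networks in \cite{LSYZ}.

\paragraph{Scope of the result.}
The exponent $A$ comes from compactness. It is not explicit, and we make no claim of practical efficiency or about training. The assumption $\sigma=I$ near the boundary, also made in \cite{KLMS,HKLN}, is what lets polynomially many measurements determine $t$ to exponential accuracy. The dimension matters: the preprint \cite{OA} reports that even uniqueness fails for bounded measurable scalar conductivities in three dimensions.

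\paragraph{Auxiliary remarks.}
Mandache's examples \cite{Ma} give smooth scalar conductivities at $L^2$ distance at least $3\eps$ whose data differ by at most $\exp(-\eps^{-c})$. On a class containing them, the noise threshold of Corollary~\ref{cor:iso} has the right form, and every solver has Lipschitz constant at least $\eps\exp(\eps^{-c})$. A model with weights in $[-1,1]$ and $L$ layers of width at most $w$ has Lipschitz constant at most $Cw^L$. Polynomial width therefore forces depth at least a positive power of $\eps^{-1}$.

\appendix

\section{Detailed Proofs}

We use the following standard facts; see \cite{AIM} for (Q1)--(Q4) and \cite{Be} for (Q5). Here $K'$ denotes a distortion bound depending only on $K$. A \emph{principal map} is a $K'$-quasiconformal homeomorphism of $\C$ that is conformal outside $\overline D_5$ and equals $z+\mathcal O(1/z)$.

\begin{enumerate}[label=(Q\arabic*),leftmargin=3em]
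\item A quasiregular map is $h\circ\varphi$, where $h$ is holomorphic and $\varphi$ is any quasiconformal homeomorphism with the same Beltrami coefficient. Hence locally quasiregular maps obey the argument principle, with positive multiplicities.
\item $K'$-quasiconformal maps of $\C$ are uniformly quasisymmetric, and those fixing $0$ and $1$ form a compact family. Principal maps satisfy $|\varphi(z)-z|\le C/(1+|z|)$ and, with $r=|z-w|$,
\[
c\min(1,r)^{K'}\le|\varphi(z)-\varphi(w)|\le C\max(r,r^{1/K'}).
\]
\item For a $K'$-quasiconformal map of $\C$ and a disc $B$, we have $\int_B|D\varphi|^2\asymp(\diam\varphi(B))^2$. For some $p_0>2$, the $L^{p_0}$ average of $D\varphi$ on $B$ is at most $C$ times its $L^2$ average. Locally uniform limits of $K'$-quasiregular maps are $K'$-quasiregular, and the derivatives converge weakly in $L^2_{\rm loc}$.
\item If $|\mu|+|\nu|\le\frac{K'-1}{K'+1}\mathbf 1_{D_5}$, then $\db U=\mu\,\partial U+\nu\,\overline{\partial U}$ has a unique solution $U=\lambda z+\mathcal O(1/z)$, and $U/\lambda$ is principal for $\lambda\neq0$. By the Neumann series in $L^{p_0}$, changing $(\mu,\nu)$ by $\delta$ in $L^\infty$ changes $U$ by at most $C|\lambda|\delta$ uniformly. Being $\sigma$-analytic is an equation of this form, with $(\mu,\nu)$ a smooth function of $\sigma$.
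\item If $H\in W^{1,2}_{\rm loc}$ is continuous on a closed disc and $\db H$ is bounded by a multiple of $|H|$, then $H=e^\chi h$ with $\chi$ continuous and $h$ holomorphic. So $H$ obeys the argument principle.
\end{enumerate}

We fix the mollifier $\rho(z)=\frac4\pi(1-|z|^2)_+^3$ and put $\rho_h=h^{-2}\rho(\cdot/h)$.

\subsection{Proof of Lemma~\ref{lem:cgo}}\label{a:cgo}

\step{Step 1: An a priori estimate}
Let $r\ge1$, and let $\|\cdot\|_r$ be the normalized $L^2$ norm on $|z|=r$. Let $F\in W^{1,2}(D_r)$ be $\sigma$-analytic. Split the Laurent series of $M=e^{-ikz}F$ on $r_0<|z|<r$ into the part $M_+$ with nonnegative powers and the part $M_-$ with negative powers. We claim that
\begin{equation}\label{eq:apriori}
\|M_-\|_r\le Ce^{C|k|/r}\|M_+\|_r .
\end{equation}
Write $F=h\circ\varphi$ with $\varphi$ principal and conformal outside $\overline D_{r_0}$, and put $\omega=e^{ik(z-\varphi)}$. As a function of $\varphi$, the product $\omega M$ is holomorphic in $\varphi(D_r)$. The product $\omega M_-$ is holomorphic outside $\varphi(\overline D_{r_0})$ and vanishes at infinity. For $|z|=r$, Cauchy's formula therefore gives
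\[
(\omega M_-)(z)=-\frac1{2\pi i}\oint_{|\zeta|=(1+r_0)r/2}\frac{(\omega M_+)(\zeta)\,\varphi'(\zeta)}{\varphi(z)-\varphi(\zeta)}\,d\zeta .
\]
By (Q2), $|\omega|^{\pm1}\le e^{C|k|/r}$ on both circles and the denominator is at least $cr$ in modulus. Cauchy's estimates give $|\varphi'(\zeta)|\le C$ and $|M_+(\zeta)|\le C\|M_+\|_r$. This proves \eqref{eq:apriori}.

\step{Step 2: The boundary equation}
Let $h_f$ and $u_f$ be the harmonic and $\sigma$-harmonic extensions of $f$. Then $\langle Y_\sigma f,f'\rangle=\int(\sigma-I)\nabla u_f\cdot\nabla h_{f'}$, and $\|\nabla(u_f-h_f)\|_{L^2}\le C\|\nabla h_f\|_{L^2(D_{r_0})}$. So the Fourier matrix of $Y_\sigma$ satisfies
\begin{equation}\label{eq:decay}
|(Y_\sigma)_{mn}|\le C|mn|^{1/2}r_0^{|m|+|n|}.
\end{equation}
A smooth complex function $f$ on $\T$ is the trace of a $\sigma$-analytic function exactly when $\partial_\theta\Im f=\Lambda_\sigma\Re f$. Define
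\[
\mathcal Lf=\partial_\theta^{-1}\bigl(\partial_\theta\Im f-\Lambda_\sigma\Re f\bigr),
\]
using the primitive of mean zero. This operator is bounded on $L^2(\T)$, and $f-i\mathcal Lf$ is always such a trace.

Let $\Pi$ be the projection onto negative frequencies. Since $\partial_\theta\mathcal Lf=-2\Lambda_I\Re\Pi f-Y_\sigma\Re f$, the equation $\mathcal Lf=0$ is equivalent to $\Pi f=\mathcal Sf$, where $\mathcal S=-\Lambda_I^{-1}\Pi Y_\sigma\Re$ is smoothing. On $\Pi L^2$ the operators $\Pi e^{\pm ikz}$ are inverse to each other. Thus, for $f=e^{ikz}(\lambda+\xi)$ with $\xi\in\Pi L^2$, the equation becomes
\[
\xi=\Pi e^{-ikz}\mathcal S\bigl(e^{ikz}(\lambda+\xi)\bigr).
\]
Its solutions are smooth. If $\lambda=0$, then $\xi=0$ by \eqref{eq:apriori}. By the Fredholm alternative there is a unique solution for every $\lambda$, and it is smooth in $k$. Gluing the interior extension of $f$ to the exterior function $e^{ikz}(\lambda+\xi)$ gives $F_\lambda$. Uniqueness follows from \eqref{eq:apriori}.

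\step{Step 3: Exponential form and the equation in $k$}
For $\lambda\ne0$, (Q1) and Liouville's theorem give
\begin{equation}\label{eq:psi}
F_\lambda=\lambda e^{\psi_\lambda},\qquad\psi_\lambda(z,k)=ik\varphi_\lambda(z,k),
\end{equation}
where $\varphi_\lambda(\cdot,k)$ is principal and $K$-quasiconformal. Since $\psi_\lambda-ikz\to0$ as $z\to\infty$, locally uniformly in $k$, the function $\psi_\lambda$ is the jointly continuous logarithm of $F_\lambda/\lambda$ that vanishes at $k=0$. The map $\lambda\mapsto F_\lambda=p\lambda+q\bar\lambda$ is thus invertible, and it is the identity at $k=0$. Hence $|q|<|p|$. Moreover $\psi_\lambda=\log p+\Log(1+q\bar\lambda/(p\lambda))$, so
\begin{equation}\label{eq:phase}
|\Im\psi_\lambda(z,k)-\Im\psi_{\lambda'}(z,k)|<\pi\qquad(\lambda,\lambda'\ne0).
\end{equation}

At infinity $p=e^{ikz}(1+\mathcal O(1/z))$ and $q=e^{ikz}(b/z+\mathcal O(z^{-2}))$. The Schwarz lemma for $q/p$ on $|z|>1$ gives $|b|\le1$. The function
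\[
\tfrac12(\partial_{k_1}F_\lambda+\partial_{k_2}F_{i\lambda})=\lambda\,\db_kp+\bar\lambda\,\partial_kq=e^{ikz}\bigl(ib\bar\lambda+\mathcal O(1/z)\bigr)
\]
is $\sigma$-analytic, so it equals $F_{ib\bar\lambda}$. With $t=-i\bar b$, this says that $\db_kp=tq$ and $\partial_kq=\bar tp$. Equation \eqref{eq:dbar} follows.\qed

\subsection{One complex structure in a band of frequencies}

\begin{lemma}\label{lem:weight}
Let $W=u+iv$ be such that $W-\tau\,\id$ is a $K'$-quasiconformal map of $\C$ for every real $\tau$. Suppose that $\Im\frac{W(z)-W(z')}{z-z'}>0$ for some pair $z\ne z'$. Then $\gamma=-\partial_2u\ge0$. For every disc $B$ of radius $r$, with $d_B=\inf_\tau\diam(W-\tau\,\id)(B)$,
\begin{equation}\label{eq:RH}
\Bigl(\int_B\gamma^2\Bigr)^{1/2}\le Cd_B,\qquad \int_{\frac12B}\gamma\ge c\,r\,d_B .
\end{equation}
Consequently $|\Omega|/|B|\le C(\int_\Omega\gamma\big/\!\int_B\gamma)^c$ for measurable $\Omega\subset B$, and $\gamma>0$ almost everywhere.
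\end{lemma}

\begin{proof}
By injectivity, no difference quotient of $W$ is real. By connectedness they all have positive imaginary part, so $u$ is strictly decreasing in the vertical direction. The first inequality follows from (Q3), since $\gamma\le|D(W-\tau\,\id)|$ for every $\tau$.

For $z\in\frac14B$, choose $\tau$ so that the increment of $W-\tau\,\id$ from $z$ to $z+ir/4$ is real. Quasisymmetry then gives $u(z)-u(z+ir/4)\ge cd_B$. Integrating over $z\in\frac14B$ proves the second inequality. The final assertion is the usual $A_\infty$ consequence of this reverse H\"older inequality \cite{CF}.
\end{proof}

The lemma applies to $W_\sigma$, because $W_\sigma-\tau\,\id=U_{i-\tau}\circ U_1^{-1}$ and $W_\sigma=iz+\mathcal O(1/z)$.

\begin{lemma}[Choice of scale]\label{lem:scale}
Let $\sigma_n$ be conductivities with $K^{-1}I\le\sigma_n\le KI$, and let $m_n\ge0$ be integers. There are integers $j_n\in[m_n+n,\,m_n+2n^2-n]$ such that the following holds along every subsequence, with $N_n=2^{j_n}$. Suppose that $\psi_n,\psi_n'$ are $K$-quasiconformal maps of $\C$, that $e^{\psi_n}$ and $e^{\psi_n'}$ are $\sigma_n$-analytic, and that
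\[
\Psi_n=\frac{\psi_n-\psi_n(0)}{N_n}\to\Psi,\qquad\Psi_n'=\frac{\psi_n'-\psi_n'(0)}{N_n}\to\Psi'
\]
locally uniformly, with nonconstant limits. Then $\Psi'$ is a complex multiple of $\Psi$.
\end{lemma}

\step{Step 1: Normalization and choice of $j_n$}
For $\sigma_n$, the map $\lambda\mapsto U_\lambda(1)-U_\lambda(0)$ is a real-linear isomorphism. So there is a real-linear family of $\sigma_n$-analytic maps $f_{n,\lambda}$, quasiconformal for $\lambda\ne0$, with $f_{n,\lambda}(0)=0$ and $f_{n,\lambda}(1)=\lambda$. By the compactness in (Q2), we may change variables by $f_{n,1}$, replacing $K$ by $K^2$. We then have $\sigma_n=\diag(1,s_n)$. The map $W_n=f_{n,i}\circ f_{n,1}^{-1}$ satisfies \eqref{eq:W} and Lemma~\ref{lem:weight}, with a weight $\gamma_n$, and $W_n(0)=0$, $W_n(1)=i$.

Let $\mathbb E_j$ average over dyadic squares of side $2^{-j}$. Let $\|\cdot\|_*$ be the $L^2$ norm with weight $e^{-|m|}$ on the unit square with corner $m\in\Z^2$. The energy of $W_n$ on $D_r$ grows at most polynomially in $r$, uniformly in $n$, so $\|DW_n\|_*\le C$. Martingale differences are orthogonal in this norm. Divide $[m_n,m_n+2n^2]$ into $n$ blocks of length $2n$. The midpoint $j_n$ of one block satisfies
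\[
\|e_n\|_*^2\le C/n,\qquad e_n=(\mathbb E_{j_n+n}-\mathbb E_{j_n-n})DW_n .
\]
This choice does not depend on $\psi_n$ or $\psi'_n$.

\step{Step 2: Good points}
Fix $r,T>1$; constants in this step may depend on $r$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator, applied after restriction to $D_{r+2}$. Let $\Omega_n$ be the set of $x\in D_r$ such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\mathcal M(|D\Psi_n|^2+|D\Psi_n'|^2+|DW_n|^2)(x)\le T$;
\item $\mathbb E_{j_n-n}\gamma_n(x)\ge1/T$;
\item $\mathcal M(|e_n|^2)(x)\le n^{-1/2}$;
\item $B(x,n/N_n)$ lies in one dyadic square of side $2^n/N_n$.
\end{enumerate}
By the maximal inequality, (i) fails on measure at most $C/T$. Conditions (iii) and (iv) fail on measure $o(1)$. The integral of $\gamma_n$ over the set where (ii) fails is at most $C/T$. On the other hand $\int_{D_r}\gamma_n\ge c$ by \eqref{eq:RH}, since $d_{D_r}\ge\inf_\tau|i-\tau|=1$. Lemma~\ref{lem:weight} now gives
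\begin{equation}\label{eq:bad}
\limsup_n|D_r\setminus\Omega_n|\le CT^{-c}.
\end{equation}

\step{Step 3: Blow-up at good points}
Take any $x_n\in\Omega_n$. By (i) and (Q3), along a subsequence,
\[
\psi_n(x_n+y/N_n)-c_n\to\psi_\infty(y)
\]
locally uniformly, for suitable $c_n\in\R+2\pi i\Z$. The average of $|D\psi_\infty|^2$ on every $D_S$ is at most $T$, and $|\psi_\infty(y)-\psi_\infty(0)|\le C\sqrt T|y|$. Define $\psi'_\infty$ in the same way. By \eqref{eq:W}, (i) and (ii), we may also assume that
\[
\mathbb E_{j_n-n}DW_n(x_n)\to P=\begin{pmatrix}\tau&-\gamma_\infty\\ s\gamma_\infty&\tau\end{pmatrix},\qquad\gamma_\infty\ge1/T,\quad s\in[K^{-2},K^2].
\]
The maps $y\mapsto N_n(W_n(x_n+y/N_n)-W_n(x_n))$ are precompact by (i). By (iii) and (iv), the averages of their derivatives on a grid of side $2^{-n}$ tend to $P$ in $L^2_{\rm loc}$. Hence they converge to $y\mapsto Py$.

Put $F=e^{\psi_\infty}$. Since $e^{c_n}$ is real, $F-\tau_1\id-\tau_2P$ is a limit of $K^2$-quasiregular maps for all real $\tau_1,\tau_2$. At almost every point the distortion inequality holds for all rational pairs $(\tau_1,\tau_2)$, and hence for all real pairs. Choose the pair that makes the gradient of the real part vanish there. Then the whole derivative vanishes. So $DF\in\operatorname{span}_\R(I,P)$, which means that $F$ is analytic for the constant conductivity $\diag(1,s)$.

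It follows that $H=\sqrt s\,\Re F+i\Im F$ is an entire function of $\zeta=\sqrt s\,y_1+iy_2$. Moreover $\Re(H/F)>0$ and $K^{-1}\le|H/F|\le K$. So $\log H=\psi_\infty+\mathcal O(1)$ grows at most linearly and is affine in $\zeta$. Therefore, up to additive constants,
\[
\psi_\infty=\alpha\zeta+\vartheta,\qquad\psi'_\infty=\alpha'\zeta+\vartheta',\qquad|\vartheta|+|\vartheta'|\le C,\quad|\alpha|\le C\sqrt T .
\]
The same $\zeta$ occurs in both. Thus $d\psi_\infty\wedge d\psi_\infty'=d\vartheta\wedge d\psi'_\infty+\alpha\,d\zeta\wedge d\vartheta'$, and integration by parts gives
\begin{equation}\label{eq:wedge}
\Bigl|\int\rho_S\,d\psi_\infty\wedge d\psi'_\infty\Bigr|\le C\sqrt T/S\qquad(S\ge1).
\end{equation}

\step{Step 4: Conclusion}
Let $b_n$ and $b$ be the densities of $d\Psi_n\wedge d\Psi_n'$ and $d\Psi\wedge d\Psi'$. Such forms converge in distributions when the maps converge locally uniformly and their derivatives converge weakly. So, for fixed $S$, the functions $b_n*\rho_{S/N_n}$ tend to $b$ in distributions. By (Q3) they are eventually bounded in $L^{p_0/2}(D_r)$, with a bound independent of $S$ and $T$. Since the points $x_n$ were arbitrary, \eqref{eq:wedge} gives
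\[
\limsup_n\,\sup_{\Omega_n}|b_n*\rho_{S/N_n}|\le C\sqrt T/S.
\]
With \eqref{eq:bad} and H\"older's inequality we obtain $\int_{D_r}|b|\le C'(\sqrt T/S+T^{-c})$, where $C'$ is independent of $S$ and $T$. Let $S\to\infty$ and then $T\to\infty$. We get $b=0$. So the quasiconformal maps $\Psi$ and $\Psi'$ have the same Beltrami coefficient. Both fix $0$, so they are proportional.\qed

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{a:rigid}

\step{Step 1: Dividing by the solution at a point}
For $w\in\C$ define a jointly continuous function by
\[
X_w(k)=\log\bigl(E(w,k)^{-1}g(k)/g(0)\bigr),\qquad X_w(0)=0 .
\]
Write $g=p\alpha+\bar q\bar\alpha$, where $\alpha=E(w,\cdot)^{-1}g$. Equation \eqref{eq:dbar} gives $p\,\db\alpha+\bar q\,\overline{\partial\alpha}=0$. Since $|q|<|p|$, the map $X_w$ is locally quasiregular in $k$.

For a real-linear map $T\lambda=p\lambda+q\bar\lambda$ with $|q|<|p|$, put $T^\dagger c=pc+\bar q\bar c$. This is the adjoint for the bilinear form $\Re(\lambda c)$. Given a branch of $\log p$, the two sets $\{\log(T\lambda/\lambda):\lambda\ne0\}$ and $\{\log(T^\dagger c/c):c\ne0\}$ both equal
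\[
\{\log p+\Log(1+\zeta):\ |\zeta|=|q/p|\}.
\]
We apply this twice, continuing all branches from $k=0$. First take $T\lambda=F_\lambda(w,k)$, so that $T^\dagger=E(w,k)$. Then take $T:F_\lambda(z,k)\mapsto F_\lambda(w,k)$, so that $T^\dagger=E(z,k)^{-1}E(w,k)$. For all $z,w,k$ we obtain $\lambda,\lambda'\ne0$ with
\begin{align}
\log\bigl(g(k)/g(0)\bigr)-X_w(k)&=\psi_\lambda(w,k),\label{eq:base0}\\
X_z(k)-X_w(k)&=\psi_{\lambda'}(w,k)-\psi_{\lambda'}(z,k).\label{eq:base}
\end{align}

For $\mathcal D\subset D_R$ define
\[
\mathcal Z(\mathcal D)=\{w:\ X_w(k)=0\text{ for some }k\in\mathcal D\setminus\{0\}\}.
\]
For fixed $k\ne0$, the map $w\mapsto X_w(k)+ikw$ is bounded by \eqref{eq:base0} and (Q2). By Brouwer's theorem, $X_w(k)=0$ for at least one $w$.

On $|k|=R$, \eqref{eq:growth} gives $X_w=-ik(w-x)+\mathcal O(R)$. So there is a constant $\eta_0\ge1$ such that $X_w$ has winding number one there whenever $|w-x|\ge\eta_0$. For those $w$ its only zero is $k=0$. Hence
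\begin{equation}\label{eq:start}
\mathcal Z(D_R)\subset B(x,\eta_0).
\end{equation}

\step{Step 2: The local frequency as a coordinate}
For $z\ne w$, let $\kappa_{z,w}$ be the function $X_z$ formed from the global solution $E(w,\cdot)1$ in place of $g$. For this solution $X_w\equiv0$, so \eqref{eq:base} gives
\begin{equation}\label{eq:kappa}
\kappa_{z,w}(k)=\psi_\lambda(w,k)-\psi_\lambda(z,k)\qquad\text{for some }\lambda=\lambda(z,w,k).
\end{equation}
By (Q2),
\begin{equation}\label{eq:kappasize}
c|k|\min(1,|z-w|)^K\le|\kappa_{z,w}(k)|\le C|k|(1+|z-w|).
\end{equation}
Move $w$ away from $z$ along a ray. By \eqref{eq:kappasize} the winding number of $\kappa_{z,w}$ on a circle about $0$ does not change. It is eventually one, since $\kappa_{z,w}=ik(w-z)+\mathcal O(|k|)$. Thus $\kappa_{z,w}$ is proper, locally quasiregular and of degree one. It is therefore an orientation-preserving homeomorphism of $\C$ fixing $0$.

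By quasisymmetry, $|\psi_\lambda(w,k)-\psi_\lambda(z,k)|$ is comparable to the oscillation of $\Im\psi_\lambda(\cdot,k)$ on $B(z,|w-z|)$. So \eqref{eq:phase} yields
\begin{equation}\label{eq:comp}
1+|\kappa_{z,w}(k)|\asymp1+|\psi_\lambda(w,k)-\psi_\lambda(z,k)|\qquad\text{for every }\lambda\ne0 .
\end{equation}
For $B=B(z,\eta)$ put $\kappa_B=\kappa_{z,z+\eta}$ and $\mathcal D(B,N)=\{k:|\kappa_B(k)|\le N\}$.

\step{Step 3: The halving claim}
\emph{There is $L=L(K,r_0)\geq1$ such that, for every $\sigma\in\Sigma$, every zero-free solution $g$ on a disc $D_R$, every $B=B(z,\eta)$ and every $N\ge L$ with $\mathcal D(B,N)\subset D_R$,}
\begin{equation}\label{eq:halve}
\mathcal Z(\mathcal D(B,N))\subset\overline B\quad\Longrightarrow\quad\diam\mathcal Z(\mathcal D(B,N/L))\le\eta/2 .
\end{equation}

Suppose not. For $L_n=2^{2n^2+1}$ choose a counterexample $\sigma_n$, $g_n$, $B_n=B(z_n,\eta_n)$, $N_n^0$. We omit the index $n$ from $X_w$ and $\psi_\lambda$. Apply Lemma~\ref{lem:scale} to $\sigma_n(z_n+\eta_n\,\cdot)$ with $m_n=\lceil\log_2(N^0_n/L_n)\rceil$. It provides $N_n\to\infty$ with $N_n^0/L_n\le N_n\le2^{-n}N_n^0$. Put $k_n(\zeta)=\kappa_{B_n}^{-1}(N_n\zeta)$ and
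\[
\Psi_{n,\lambda,\zeta}(y)=N_n^{-1}\bigl(\psi_\lambda(z_n+\eta_ny,k_n(\zeta))-\psi_\lambda(z_n,k_n(\zeta))\bigr).
\]
For $\zeta$ in a compact subset of $\C\setminus\{0\}$ and large $n$, these maps are precompact with nonconstant limits, by \eqref{eq:comp}. Lemma~\ref{lem:scale} applies to them, since $e^{\psi_\lambda+\log\lambda}=F_\lambda$.

Take $\zeta=1$ and $\lambda$ as in \eqref{eq:kappa}, and pass to a subsequence with limit $\Phi$. This is a quasiconformal map fixing $0$ and $1$. Now let $\zeta_n\to\zeta\ne0$. For any $\lambda_n$, every limit point of $\Psi_{n,\lambda_n,\zeta_n}$ has the form $\zeta'\Phi$. If $\lambda_n$ is chosen as in \eqref{eq:kappa}, evaluation at $y=1$ gives $\zeta'=\zeta$. For any other choice, \eqref{eq:phase} gives $\Im(\zeta'\Phi)=\Im(\zeta\Phi)$, and again $\zeta'=\zeta$ because $\Phi$ is onto.

Define $h_{n,y}(\zeta)=N_n^{-1}X_{z_n+\eta_ny}(k_n(\zeta))$ for $|\zeta|<2^n$. These maps are locally quasiregular in $\zeta$. By \eqref{eq:base} and the preceding paragraph,
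\begin{equation}\label{eq:tilt}
h_{n,y}(\zeta)=h_{n,0}(\zeta)-\Phi(y)\zeta+o(1)
\end{equation}
locally uniformly in $(y,\zeta)\in\C\times(\C\setminus\{0\})$. By the hypothesis in \eqref{eq:halve}, each $\zeta\ne0$ is a zero of some $h_{n,y}$ with $|y|\le1$. So, with $C_1=\max_{|y|\le1}|\Phi(y)|$,
\begin{equation}\label{eq:lin}
|h_{n,0}(\zeta)|\le C_1|\zeta|+o(1).
\end{equation}

\step{Step 4: Proof of the claim}
We first show that $h_{n,0}$ has a convergent subsequence. Let $\Delta=B(\zeta_0,r)$ with $r=|\zeta_0|/4>0$. For large $n$ we have $|h_{n,0}|\le7C_1r$ on $2\overline\Delta$. Let $y$ range over a compact set on which $|\Phi|\ge15C_1$. By \eqref{eq:tilt}, for large $n$ and every $\zeta_1\in\Delta$, the map $h_{n,y}-h_{n,y}(\zeta_1)$ has winding number one on $\partial(2\Delta)$. So $h_{n,y}$ is injective on $\Delta$.

Fix a small $\delta>0$. Suppose that, for infinitely many $n$, there are $\zeta_n,\zeta_n'\in\Delta$ at distance at least $\delta$ whose difference quotient $\alpha_n$ under $h_{n,0}$ has $|\alpha_n|\ge16C_1$. The $\alpha_n$ are bounded. The corresponding difference quotient of $h_{n,\Phi^{-1}(\alpha)}$ is continuous in $\alpha$ and equals $\alpha_n-\alpha+o(1)$. By Brouwer's theorem it vanishes for some $\alpha$ with $|\alpha-\alpha_n|\le C_1$. This contradicts injectivity.

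Passing through a third point when necessary, we obtain $|h_{n,0}(\zeta)-h_{n,0}(\zeta')|\le C\max(|\zeta-\zeta'|,\delta)$ on $\Delta$ for large $n$. Since $\delta$ was arbitrary, the Arzel\`a--Ascoli theorem gives a subsequence converging locally uniformly on $\C\setminus\{0\}$ to a locally Lipschitz map $h$.

By \eqref{eq:tilt}, $h-\alpha\zeta$ is a locally uniform limit of locally quasiregular maps for every $\alpha\in\C$. So on small circles it has nonnegative winding number about every point it omits. If $\db h\ne0$ at a point of differentiability, the choice $\alpha=\partial h$ at that point would give winding number $-1$. Hence $\db h=0$ almost everywhere, and $h$ is holomorphic. By \eqref{eq:lin} and Liouville's theorem, $h(\zeta)=\Phi(y_0)\zeta$ for some $y_0$.

Now let $|y|\le1$ and $|y-y_0|\ge1/4$. On $|\zeta|=1$ we have $h_{n,y}=(\Phi(y_0)-\Phi(y))\zeta+o(1)$, uniformly in such $y$. For large $n$ the winding number is one, so $\zeta=0$ is the only zero in the closed unit disc. Thus $\mathcal Z(\mathcal D(B_n,N_n))\subset B(z_n+\eta_ny_0,\eta_n/4)$. Since $N_n\ge N_n^0/L_n$, this contradicts the choice of the counterexamples and proves \eqref{eq:halve}.

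\step{Step 5: Iteration}
In the situation of \eqref{eq:halve}, choose $z'\in\mathcal Z(\mathcal D(B,N/L))$ and let $B'=B(z',\eta/2)$. Quasisymmetry and \eqref{eq:comp} give $1+|\kappa_B|\le C_2(1+|\kappa_{B'}|)$ with $C_2\ge1$. Put $L_1=2C_2L$. If $N\ge L_1$, then $\mathcal D(B',N/L_1)\subset\mathcal D(B,N/L)$, and therefore $\mathcal Z(\mathcal D(B',N/L_1))\subset\overline{B'}$.

By \eqref{eq:start} and \eqref{eq:kappasize}, we may start from $B_0=B(x,\eta_0)$ and $N=cR$. After $j$ steps we have a disc $B_j=B(z,2^{-j}\eta_0)$, with $|z-x|\le2\eta_0$, at level $cRL_1^{-j}$. Stop at the last $j$ for which this level is at least $C_3\sqrt R$, where $C_3$ is a large constant. Then $2^{-j}\le CR^{-c}$, and $\mathcal D(B_j,cRL_1^{-j})$ contains $\overline D_{\sqrt R}$ by \eqref{eq:kappasize}.

For $0<|k|\le\sqrt R$, choose $w$ with $X_w(k)=0$. Then $w\in\overline B_j$, and \eqref{eq:base} and (Q2) give
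\[
|X_z(k)|\le C|k|\,2^{-j/K}\le C|k|R^{-a}.
\]
If no such $j$ exists, then $R$ is bounded, and $z=x$ works by \eqref{eq:start}.\qed

\subsection{Computing zero-free solutions}\label{a:comp}

Let $\mathcal C$ be the Cauchy transform of functions on $D_1$, and put
\[
\mathcal Tf(\zeta)=\mathcal Cf(\zeta)+\overline{\mathcal Cf(1/\bar\zeta)}.
\]
This is the unique solution of $\db y=f$ that is real with mean zero on $\T$. It maps $L^2\to W^{1,2}$ and $L^4\to W^{1,4}$ boundedly, and $\|\mathcal Tf\|_\infty\le4\|f\|_\infty$. For $x\in\C$ and $R\ge4$ consider
\begin{equation}\label{eq:RHP}
m_\pm-\mathcal T[a_\pm\overline{m_\pm}]=1,\qquad a_\pm(\zeta)=\pm R\,t(R\zeta)\,e^{-2iR\Re(\zeta x)}.
\end{equation}

\begin{lemma}\label{lem:RHP}
The operator on the left of \eqref{eq:RHP} is invertible on $L^2(D_1)$, with inverse of norm at most $e^{CR}$. Let $m=\tau_1m_++i\tau_2m_-$, with $\tau_1,\tau_2$ real and $\tau_1^2+\tau_2^2=1$. Then $g(k)=e^{ikx}m(k/R)$ is a zero-free solution of \eqref{eq:dbar} on $\overline D_R$. Moreover $|\log m|\le CR$, the argument of $m$ varies by at most $\pi/2$ on $\T$, and $\log m$ is $\frac12$-H\"older on $D_{3/4}$ with constant $CR$.
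\end{lemma}

\begin{proof}
Suppose that $y-\mathcal T[a_\pm\bar y]=f$, and put $y_0=y-f$. Then $\db y_0=a'y_0+a_\pm\bar f$ for some $|a'|\le R$. The function $\chi=\mathcal Ta'$ is real on $\T$, and $|\chi|\le4R$. Hence
\[
y_0=e^\chi\bigl(\mathcal T[e^{-\chi}a_\pm\bar f]+\tau\bigr)
\]
for a real constant $\tau$. Since $y_0$ has mean zero on $\T$ and $e^\chi>0$ there, the trace theorem gives $|\tau|\le e^{CR}\|f\|_{L^2}$. This proves the norm bound, and the Fredholm alternative gives invertibility.

The solutions $m_\pm$ lie in $W^{1,4}$. The same factorization gives $m_\pm=\tau_\pm e^{\chi_\pm}$, and their boundary mean is $1$. So $m_\pm$ takes values in $[e^{-8R},e^{8R}]$ on $\T$. Thus $m(\T)$ lies in a closed quadrant, with modulus in the same interval. Since $\db m=a_+\bar m$, the function $g$ solves \eqref{eq:dbar}, and $m$ has no zeros by (Q5). Finally, $\log m-\mathcal T[\db\log m]$ is holomorphic and is $\mathcal O(R)$ on $\T$. This gives the remaining bounds.
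\end{proof}

Let $V_x$ be the two-dimensional real space spanned by these solutions. Its nonzero elements satisfy \eqref{eq:growth} with a fixed $C_0$. Evaluation at $0$ is an isomorphism $V_x\to\C$, whose inverse has norm at most $e^{CR}$ in the coordinates $(\tau_1,\tau_2)$. Let $\hat E_x(\cdot)c$ denote the element of $V_x$ with value $c$ at $0$.

\begin{proposition}\label{prop:compute}
Let $R\ge4$ and $b\ge1$ be integers. Let $x$ be a rational point in a fixed bounded set, and let $k$ be rational with $|k|\le\sqrt R$. Suppose that $\|Y-Y_\sigma\|_{L^2}\le2^{-\operatorname{poly}(R,b)}$, for a suitable polynomial. Then $\hat E_x(k)$ can be computed to accuracy $2^{-b}$ from the Fourier coefficients of $Y$, in time polynomial in $R$, $b$ and the bit lengths of $x$ and $k$.
\end{proposition}

The proof uses the following observation twice. Let $\mathcal A$ be a real-linear map between Hilbert spaces with $\Gamma^{-1}\|y'\|\le\|\mathcal Ay'\|\le\Gamma\|y'\|$ for all $y'$. Suppose that $\mathcal Ay=f$, that $\|y\|\le\Gamma$, and that $y$ is within $\delta\le1/(2\Gamma)$ of a finite-dimensional subspace. Perturb $f$ and the restriction of $\mathcal A$ to that subspace by at most $\delta$. Then the least-squares solution $\tilde y$ in the subspace satisfies
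\begin{equation}\label{eq:LS}
\|\tilde y-y\|\le13\Gamma^2\delta .
\end{equation}
Indeed, the projection of $y$ has residual at most $3\Gamma\delta$, and the perturbed operator is bounded below by $1/(2\Gamma)$. Rational normal equations can be solved exactly in polynomial time \cite{Sch}. In both applications $\Gamma=e^{CR}$, which costs $\mathcal O(R)$ extra digits.

\step{Step 1: Evaluating $t$}
Let $|k|\le2R$. For a trigonometric polynomial $\xi\in\Pi L^2$, put $f=e^{ikz}\xi$, and apply \eqref{eq:apriori} with $r=1$ to the trace $f-i\mathcal Lf$. Here $M=\xi-ie^{-ikz}\mathcal Lf$, so we obtain
\[
\|\xi\|\le e^{CR}\|\mathcal L(e^{ikz}\xi)\|.
\]
This extends to all of $\Pi L^2$ by density.

The solution of $\mathcal L(e^{ikz}(\lambda+\xi))=0$ is $\xi=\lambda(e^{ik(\varphi_\lambda-z)}-1)$. For $|\lambda|=1$ it is bounded by $e^{CR}$ on $|z|>r_0$, so its $n$th Laurent coefficient is at most $e^{CR}r_0^n$. We solve by least squares over the frequencies $-n,\dots,-1$. By \eqref{eq:decay} and the Taylor series of $e^{ikz}$, we can form the system with error $\delta$ using $\mathcal O(R+\log(1/\delta))$ frequencies and digits, provided that $\|Y-Y_\sigma\|\le e^{-CR}\delta$. The coefficients of $1/z$ for $\lambda=1,i$ determine $t(k)$. So \eqref{eq:LS} evaluates $t(k)$ to any number of digits in polynomial time.

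\step{Step 2: Approximating $a_\pm$ by polynomials}
Let $|k|\le2R$ and $|\lambda|=1$, and put $M=e^{-ikz}F_\lambda$. Let $\partial$ be $\partial_{k_1}$ or $\partial_{k_2}$, and set $\iota=i$ or $\iota=-1$ respectively. The function
\[
\partial^nF_\lambda=e^{ikz}\Bigl(\partial^nM+\sum_{j<n}\tbinom nj(\iota z)^{n-j}\partial^jM\Bigr)
\]
is $\sigma$-analytic. For $n\ge1$, the Laurent series of $\partial^nM$ has only negative powers. So \eqref{eq:apriori} with $r=R$ shows that $\mu_n=\|\partial^nM\|_R/n!$ satisfies
\[
\mu_n\le C\sum_{j<n}\frac{R^{n-j}}{(n-j)!}\,\mu_j .
\]
Also $\mu_0\le C$, by \eqref{eq:psi} and (Q2). Induction gives $\mu_n\le C(CR)^n$, and hence $|\partial^nt|\le n!\,(CR)^{n+1}$.

Thus, on $[-1,1]^2$ and in each real variable separately, $a_\pm$ extends holomorphically to distance $c/R^2$, with bound $CR^2$. Tensor Chebyshev interpolation of degree $n$ therefore has error at most $\operatorname{poly}(R,n)e^{-cn/R^2}$. It amplifies errors in the nodal values by $\mathcal O(\log^2n)$ \cite{Tr}. With Step 1, we obtain in polynomial time a polynomial $\tilde a_\pm$ with Gaussian rational coefficients and $\|a_\pm-\tilde a_\pm\|_\infty\le\delta$. Its total degree is at most $n_0=\operatorname{poly}(R,\log(1/\delta))$.

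\step{Step 3: Solving \eqref{eq:RHP}}
Let $\mathcal P_n$ be the polynomials in $\zeta,\bar\zeta$ of total degree at most $n$. The characterization of $\mathcal T$ gives
\[
(l+1)\,\mathcal T[\alpha\zeta^j\bar\zeta^l]=\alpha\zeta^j\bar\zeta^{l+1}-\mathbf 1_{j>l}\,\alpha\zeta^{j-l-1}+\mathbf 1_{j\le l}\,\bar\alpha\zeta^{l+1-j}.
\]
In particular $\mathcal T\mathcal P_n\subset\mathcal P_{n+1}$. Let $y_n$ be the best $L^2$ approximation to $m_\pm$ in $\mathcal P_n$, with error $\epsilon_n$. Then
\[
m_\pm=1+\mathcal T[\tilde a_\pm\bar y_n]+\mathcal T[\tilde a_\pm\overline{(m_\pm-y_n)}]+\mathcal T[(a_\pm-\tilde a_\pm)\overline{m_\pm}].
\]
The first two terms lie in $\mathcal P_{n+n_0+1}$. To the third we apply Jackson's inequality $\dist_{L^2}(y,\mathcal P_{n_0})\le C\|y\|_{W^{1,2}}/n_0$. This gives
\[
\epsilon_{n+n_0+1}\le(CR/n_0)\,\epsilon_n+e^{CR}\delta .
\]
We may take $n_0\ge2CR$, and then $\epsilon_{j(n_0+1)}\le e^{CR}(2^{-j}+\delta)$. So a polynomial degree suffices. By Lemma~\ref{lem:RHP} and \eqref{eq:LS}, least squares computes $m_\pm$ in $L^2$ to any number of digits. The normal equations are rational when area is divided by $\pi$.

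On $D_{3/4}$ the functions $m_\pm$ are $\frac12$-H\"older with constant $e^{CR}$. An $L^2$ approximation with error $\delta$, averaged exactly over a square of side $\ell$, therefore gives a point value with error $e^{CR}\ell^{1/2}+\delta/\ell$. Finally we invert the $2\times2$ matrix of values at $0$, losing $\mathcal O(R)$ more digits. This proves Proposition~\ref{prop:compute}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:main}

Throughout, $R$ is a large integer.

\step{Step 1: Nearby boundary conditions give nearby points}
Let $g\in V_x$ and $g'\in V_{x'}$ be nonzero, with $|x-x'|\le2/R$. By Lemma~\ref{lem:RHP}, $\arg(g/g')$ varies by at most $\pi+4$ on $|k|=R$.

Inside the disc it cannot take a value in $\pi\Z$ that lies outside its boundary range. If it did so at $k_0$, then $H=\log(g/g')-\log(g/g')(k_0)$ would satisfy $|\db H|=|t|\,|e^{-2i\Im H}-1|\le2|H|$. It would vanish at $k_0$ and have winding number zero on the circle, contrary to (Q5). Hence $\arg(g/g')$ varies by at most $3\pi+4$ on $\overline D_R$.

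Let $z,z'$ be the points that Theorem~\ref{thm:rigid} assigns to $g,g'$. By \eqref{eq:base0} and \eqref{eq:phase},
\[
|\Im\psi_\lambda(z,k)-\Im\psi_\lambda(z',k)|\le C\qquad(|k|\le R^a,\ \lambda\ne0).
\]
If $z\ne z'$, the homeomorphism $\kappa_{z,z'}$ is purely imaginary at some point of the circle $|k|=R^a$. At that point \eqref{eq:kappa} and \eqref{eq:kappasize} give
\begin{equation}\label{eq:near}
|z-z'|\le CR^{-a/K}.
\end{equation}

\step{Step 2: Sampling the graph of $W_\sigma$}
Let $x$ run over the points of $R^{-1}\Z^2$ in a large fixed square centered at $0$. Let $z(x)$ be the point assigned to $\hat E_x(\cdot)1$. Interpolate $z(x)$ affinely on a triangulation of the grid. The interpolant is within $C$ of the identity. By degree theory its image contains $D_2\cup U_1^{-1}(D_6)$ if the square is large enough. By \eqref{eq:near}, every point of this set is within $CR^{-a/K}$ of some $z(x)$.

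Apply Theorem~\ref{thm:rigid} to $\hat E_x(\cdot)1$ and $\hat E_x(\cdot)i$, and use \eqref{eq:near} with $x'=x$. Together with \eqref{eq:psi} and (Q2), this gives
\begin{equation}\label{eq:Eclose}
|\hat E_x(k)-E(z(x),k)|\le C|k|R^{-c}\qquad(|k|\le1).
\end{equation}
The function $\psi_1=ikz+\mathcal O(1/z)$ solves the equation in (Q4) with $\nu$ replaced by $\nu\bar F_1/F_1=\nu+\mathcal O(|k|)$. So $F_1(z,k)=1+U_{ik}(z)+\mathcal O(|k|^2)$ for bounded $z$. Since $F_1=E^\dagger1$, the quantities
\begin{equation}\label{eq:Uhat}
\hat U_\lambda(x)=R\bigl(\hat E_x(-i\lambda/R)^\dagger1-1\bigr),\qquad\lambda\in\{1,i\},
\end{equation}
satisfy $|\hat U_\lambda(x)-U_\lambda(z(x))|\le CR^{-c}$ by \eqref{eq:Eclose}. Proposition~\ref{prop:compute} computes all of them to accuracy $1/R$ in time polynomial in $R$.

Given $y\in D_6$, choose the $x$ for which the computed $\hat U_1(x)$ is nearest to $y$, and set $\hat W(y)=\hat U_i(x)$. The maps $U_1$ and $W_\sigma$ are uniformly H\"older, so
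\begin{equation}\label{eq:What}
\sup_{D_6}|\hat W-W_\sigma|\le CR^{-c}.
\end{equation}

\step{Step 3: Producing a conductivity}
Write $W_\sigma=u+iv$. For small $h>0$ put
\begin{equation}\label{eq:sh}
s_h=\frac{v*\partial_1\rho_h}{-u*\partial_2\rho_h}=\frac{(s_\sigma\gamma)*\rho_h}{\gamma*\rho_h}.
\end{equation}
This is a weighted average of $s_\sigma$. It takes values in $[K^{-2},K^2]$ and equals $1$ outside $D_3$. By \eqref{eq:W}, both $\id$ and $W_\sigma*\rho_h=iz+\mathcal O(1/z)$ are $\diag(1,s_h)$-analytic. Hence $W_{\diag(1,s_h)}=W_\sigma*\rho_h$.

Suppose that $|\hat s-s_h|\le h$ and that $\hat s=1$ outside $[-3,3]^2$. For small $h$, the values of $\hat s$ lie in $[\frac12K^{-2},2K^2]$, and (Q4) and (Q2) give
\[
d(\diag(1,\hat s),\sigma)\le Ch+\|W_\sigma*\rho_h-W_\sigma\|_\infty\le Ch^{1/K^2}.
\]
Choose a dyadic $h\ge\eps^C$ that makes this at most $\eps$.

The map $(W_\sigma-\tau\,\id)/(i-\tau)$ is principal, so $d_B\ge ch^{K^2}$ for discs of radius $h$. By \eqref{eq:RH}, the denominator in \eqref{eq:sh} is at least $ch^{K^2-1}$. So $s_h$ has Lipschitz constant at most $h^{-C}$, and it varies by at most $h/2$ on pixels of side about $h^{C}$. Take $R$ to be a sufficiently large fixed power of $1/h$. By \eqref{eq:What}, Riemann sums with polynomially many values of $\hat W$ then compute $s_h$ at each pixel center to accuracy $h/2$. This proves the assertion about Turing machines, with admissible noise $\exp(-\operatorname{poly}(R))$.

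\step{Step 4: Realization as a neural operator}
We may assume that the machine reads $n$ coefficients from $2^{-b}\Z\cap[-2^b,2^b)$, where $n$ and $b$ are polynomial in $1/\eps$. After increasing $b$ and $A$, the actual coefficient vector $\xi=\mathcal E Y$ has entries of modulus at most $2^{b-1}$, and an additional error $2^{-b}$ in each entry is admissible. The machine is simulated by a Boolean circuit of polynomial size that can be constructed in polynomial time \cite{AB}. On bits, the gates NOT and AND are $1-y$ and $\ReLU(y+y'-1)$.

It remains to extract bits continuously. Let $\theta$ be the largest power of two not exceeding $1/(2n+1)$. For $l=0,\dots,2n$ form the numbers $y=2^b\xi_j+2^{2b}+l\theta$, for $j=1,\dots,n$. Call $l$ \emph{good} if none of them has fractional part in $(1-\theta,1)$. Each coordinate excludes at most one $l$, so at least $n+1$ values of $l$ are good. If $0\le y<2^{m+1}$ and the fractional part of $y$ avoids $(1-\theta,1)$, then
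\[
\theta^{-1}\bigl(\ReLU(y-2^m+\theta)-\ReLU(y-2^m)\bigr)
\]
is exactly the binary digit of $y$ in position $m$. Subtracting its contribution and repeating gives all digits of $\lfloor y\rfloor$. For good $l$ these digits encode a vector within $2^{-b}$ of $\xi$.

Run one copy of the circuit for each $l$, and convert its output bits to real numbers. For each pixel take the median of the $2n+1$ values, using a sorting network of maxima and minima. A majority of the values are within $h/2$ of $s_h$ at the pixel center, so the median is too. Hence Step 3 applies to the output.

Every operation above is a ReLU network of polynomial size. Large weights and biases are obtained by repeated doubling, which adds two copies of a neuron, so all parameters can be kept in $[-1,1]$. Signals pass through layers by $y=\ReLU(y)-\ReLU(-y)$. Increasing $A$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:iso}}\label{a:iso}

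Constants may now depend on $\beta$ and $M$.

\step{Step 1: Locating the points}
We need the estimate $|\varphi_\lambda(z,k)-z|\le C|k|^{-c}$ for $|k|\ge1$. Estimates of this kind are due to \cite{CFR}; we include a short proof. For scalar $\sigma$, the function $F=F_\lambda$ solves $\db F=\nu\,\overline{\partial F}$ with $\nu=(1-\sigma)/(1+\sigma)$. Put $\nu_\ell=\nu*\rho_\ell$ with $\ell=|k|^{-1/2}$. Then
\[
\db(F-\nu_\ell\bar F)=(\nu-\nu_\ell)\overline{\partial F}-\bar F\,\db\nu_\ell .
\]
The function $\chi=ik(\varphi_\lambda-z)+\Log(1-\nu_\ell\bar F/F)$ vanishes at infinity, and the identity gives
\[
|\db\chi|\le C\bigl(|k|\,|\nu-\nu_\ell|\,|D\varphi_\lambda|+\ell^{-1}\bigr)\mathbf 1_{D_2}.
\]
Fix $p_1\in(2,p_0)$. The Cauchy transform maps $L^{p_1}(D_2)$ to $L^\infty$. So (Q3), H\"older's inequality and the assumption on $\sigma$ give $\|\chi\|_\infty\le C(|k|\ell^c+\ell^{-1})$. This proves the estimate.

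Put $k=\lfloor\sqrt R\rfloor$. By \eqref{eq:base0} and Theorem~\ref{thm:rigid},
\[
\hat z(x)=\frac{\log(\hat E_x(k)1)}{ik}=z(x)+\mathcal O(R^{-c}).
\]
By the bounds in Lemma~\ref{lem:RHP}, this branch of the logarithm can be followed from $0$ to $k$ with polynomially many evaluations, each to polynomially many digits. So $\hat z(x)$ can be computed in polynomial time.

\step{Step 2: Strong convergence of $s_h$}
Let $\mathcal A_hf=((f\gamma)*\rho_h)/(\gamma*\rho_h)$, so that $s_h=\mathcal A_hs_\sigma$. By \eqref{eq:RH} and the Cauchy--Schwarz inequality, $|\mathcal A_hf(z)|^2$ is at most $C$ times the average of $|f|^2$ on $B(z,h)$. Thus $\mathcal A_h$ is bounded on $L^2$, uniformly in $h$. By the higher integrability in (Q3), we also have $\|f\circ U_1^{\pm1}\|_{L^2}\le C\|f\|_{L^2}^c$ for uniformly bounded $f$ supported in a fixed disc.

Split $\sigma^2$ into $\sigma^2*\rho_\ell$, which is $C/\ell$-Lipschitz, and a bounded remainder of $L^2$ norm at most $C\ell^\beta$. Since $s_\sigma=\sigma^2\circ U_1^{-1}$, we get
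\[
\|s_h-s_\sigma\|_{L^2}\le C\bigl(h^{1/K}/\ell+\ell^c\bigr).
\]
Take $\ell=h^{1/(2K)}$ and compose with $U_1$. This gives $\|s_h\circ U_1-\sigma^2\|_{L^2}\le Ch^c$.

\step{Step 3: The output}
For a pixel that meets $D_1$, choose the $x$ for which $\hat z(x)$ is nearest to its center $y$. Then $\hat U_1(x)=U_1(y)+\mathcal O(R^{-c})$. Output an approximation of $\hat s(\hat U_1(x))^{1/2}$ to accuracy $h$. Recall that $s_h$ is $h^{-C}$-Lipschitz. If $R$ and the inverse pixel size are large powers of $1/h$, the output is therefore within $Ch$ of $(s_h\circ U_1)^{1/2}$ throughout the pixel. By Step 2, the $L^2(D_1)$ error is at most $Ch^c$, which is at most $\eps$ for a suitable $h\ge\eps^C$. The guarantee again confines each pixel value to a fixed interval, so Step 4 of Appendix~\ref{a:main} applies unchanged.\qed

\section{Additional Material}

\paragraph{Reconstruction pseudocode.}
The input is a noisy kernel $Y$ and an accuracy $\eps$. The parameters $1/h$ and $R$ are fixed powers of $1/\eps$.
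\begin{enumerate}[leftmargin=1.5em,itemsep=0pt]
\item Compute $t$ at Chebyshev nodes in $[-R,R]^2$ by linear least squares.
\item For each of the $\mathcal O(R^2)$ grid points $x$, solve the two linear problems \eqref{eq:RHP}.
\item Form the pairs $(\hat U_1(x),\hat U_i(x))$ from \eqref{eq:Uhat}, and define $\hat W$ by nearest neighbors.
\item Return the pixel values of \eqref{eq:sh}, with $\hat W$ in place of $W_\sigma$.
\end{enumerate}

\end{document}
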